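# A Short Proof of a Corrected Codiagnosability Condition for Stochastic Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Qiu, Xing and Fan stated that a *stochastic discrete event system* (SDES) fails to be codiagnosable exactly when its codiagnoser has a certain kind of cycle. As printed, this equivalence is false. We correct it and give a short proof. The results hold for finite live systems with any number of sites, provided that each site can always make a further observation. (1) Their cycle condition, read as in their proof, always rules out codiagnosability. (2) The converse holds if the detecting site may depend on the run and an event seen by all sites is always reachable. The second restriction disappears when their uniformity requirement on components is relaxed. (3) For their printed definition, which selects the site before the continuation of the failure, we obtain a different necessary and sufficient condition. (4) Small examples show why the corrections are needed.

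## I. Introduction

Failure diagnosis asks whether an unobservable failure of a discrete event system can be inferred from later observations. Sampath *et al.* [8] introduced diagnosers for this purpose, and Qiu and Kumar [7] studied *codiagnosability*, where several sites observe the system without communicating. For SDESs with one observer, Thorsley and Teneketzis [9] defined A-diagnosability and characterized it by the recurrent components of a stochastic diagnoser.

Liu, Qiu, Xing and Fan [4] combined these two settings. Their main result, Theorem 1, characterizes non-codiagnosability for two sites by cycles in a *codiagnoser*. Its proof imports two lemmas from [9], lifts a cycle from the system through a global diagnoser to the codiagnoser, and propagates uncertainty around that cycle. We know of no other proof. Our comments concern the arXiv text of [4]. We have not compared it with the journal version, or with the later treatment of decentralized stochastic diagnosis in [3].

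The printed theorem has two defects.

- The definition selects the detecting site *before* the random continuation of the failure. The proof, however, takes a single continuation that confuses both sites, which corresponds to selecting the site *afterwards*. No condition on the diagnosers alone can characterize the printed definition (Example 1).
- The cycle condition requires the sites to record the same system state. This may never happen if they observe different events (Example 2).

We prove sufficiency of the original condition for both definitions, and the full equivalence after these defects are repaired. The proof turns on one object, a faulty string on whose extensions no site ever detects the failure. A geometric estimate shows that such a string exists exactly when codiagnosability fails. A single minimal choice among its extensions then yields recurrence at all sites, a common witness and the cycle. No lemma of [4] or [9] is used, and there is no lifting of cycles or case analysis.

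The tools come from centralized diagnosis. Bertrand, Haddad and Lefaucheux [1] characterize stochastic diagnosability by the bottom strongly connected components of the product of a system with a deterministic observer; see also [2]. Our minimal choice selects such a component. The description of A-diagnosability by extensions of faulty strings is also known, and Masopust and Yin [5] use it as the definition. Our contribution is to apply these ideas to the cycle condition of [4] and to correct that condition.

Section II fixes notation, and Section III defines codiagnosability and the codiagnoser. Section IV contains the proofs and the examples. Section V concludes.

## II. Notations and Preliminaries

### *A. Stochastic Automata*

Let $G=(Q,\Sigma,\eta,q_0)$ be a finite stochastic automaton with all states reachable. Here $\eta(x,\sigma,x')$ is the probability that, in state $x$, event $\sigma$ occurs and leads to $x'$. As in [4], it is positive for at most one $x'$, denoted by $\delta(x,\sigma)$. The probability $Pr(t\mid x)$ of a string $t$ is the product of its transition probabilities, and $t$ is *executable* from $x$ if $Pr(t\mid x)>0$.

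Let $L$ be the set of strings executable from $q_0$, and put $L/w=\{t:wt\in L\}$. The strings $wt\in L$, including $w$ itself, are the *extensions* of $w$. We abbreviate $Pr(t\mid\delta(q_0,w))$ to $Pr(t\mid w)$.

Each site $j\in I=\{1,\dots,m\}$ observes a set $\Sigma_{o,j}\subseteq\Sigma$, and the projection $P_j$ erases all other events. The index $0$ stands for the global observer, with $\Sigma_{o,0}=\bigcup_{j\in I}\Sigma_{o,j}$. We make two standing assumptions.

(*A1*): The transition probabilities out of each state sum to one.

(*A2*): For each $j\in I$ and each state, some string containing an event of $\Sigma_{o,j}$ is executable from that state.

Failure events are unobservable and are divided into types. The *label* $\lambda(w)$ is the set of types occurring in $w$, and the empty label is written $N$. Put $z(w)=(\delta(q_0,w),\lambda(w))$.

Types are diagnosed separately, so we fix one type $F$. A string $w\in L$ is *faulty* if $F\in\lambda(w)$, and $\Psi$ is the set of strings of $L$ that end in an event of type $F$. Put $D_j(w)=1$ if every $v\in L$ with $P_j(v)=P_j(w)$ is faulty, and $D_j(w)=0$ otherwise. A non-faulty string with projection $P_j(wt)$ has a non-faulty prefix with projection $P_j(w)$. Hence detection is permanent:

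$$D_j(wt)=0\ \Longrightarrow\ D_j(w)=0. \tag{1}$$

### *B. Stochastic Diagnosers*

We recall the constructions of [8, 9]. A state of the $j$th diagnoser is a set of pairs $(x,\ell)$, each consisting of a state of $G$ and a label. The initial state is $\chi_0=\{(q_0,N)\}$. For $\sigma\in\Sigma_{o,j}$,

$$\delta_j(q,\sigma)=\{(\delta(x,u\sigma),\ \ell\cup\lambda(u\sigma)) : (x,\ell)\in q,\ u\in(\Sigma\setminus\Sigma_{o,j})^*,\ Pr(u\sigma\mid x)>0\}.$$

Let $[w]_j$ be the shortest prefix of $w$ with projection $P_j(w)$. The diagnoser state after $w$ is

$$q^j(w)=\delta_j(\chi_0,P_j(w))=\{z([v]_j):v\in L,\ P_j(v)=P_j(w)\}.$$

A pair $(x,\ell)$ *bears* $F$ if $F\in\ell$. Thus

$$D_j(w)=0\iff\text{some pair in }q^j(w)\text{ does not bear }F. \tag{2}$$

A diagnoser state is *$F$-uncertain* if some, but not all, of its pairs bear $F$.

For $j\in I$, a *component* of the stochastic diagnoser $G_d^j$ is a triple $(q,x,\ell)$, where $q$ is a diagnoser state and $(x,\ell)\in q$. The components form a finite Markov chain. In one step, $G$ runs from $x$ up to and including its next event in $\Sigma_{o,j}$, and the three entries are updated accordingly. After $w$, this chain is in the component

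$$c_j(w)=(q^j(w),\,z([w]_j)).$$

A component is *recurrent* if the chain started there returns with probability one. We use two textbook facts [6, Section 1.5]. A chain started in a recurrent state almost surely returns infinitely often. A state of a finite chain is recurrent if every state reachable from it leads back to it.

*Remark 1:* Given (A1), assumption (A2) says exactly that each site almost surely makes another observation, so that the local Markov chains exist. It is weaker than the absence of cycles unobservable to the site, which the construction in [9] assumes. In [4] unobservable cycles are excluded only for the global observer, but that construction is applied at every site.

## III. Codiagnosability and Codiagnoser for SDESs

### *A. Two Ways of Defining Codiagnosability*

For nonempty $J\subseteq I$, the probability that no site of $J$ has detected the failure $n$ events after $s$ is

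$$\pi_J(s,n)=\sum_{\substack{t\in L/s,\ |t|=n\\ D_j(st)=0\text{ for all }j\in J}}Pr(t\mid s).$$

*Definition 1:* $L$ is *codiagnosable* if $\pi_I(s,n)\to0$ as $n\to\infty$, uniformly in $s\in\Psi$. It is *fixed-site codiagnosable* if $\min_{j\in I}\pi_{\{j\}}(s,n)\to0$, uniformly in $s\in\Psi$.

The fixed-site notion is Definition 4 of [4] as printed. It implies codiagnosability, because $\pi_I\le\pi_{\{j\}}$. For $m=1$ both notions are A-diagnosability.

### *B. The Codiagnoser and Its Cycles*

The *codiagnoser* $G_T$ of [4] runs the global and local diagnosers in parallel. Its reachable states are

$$q^T(w)=(q^0(w),q^1(w),\dots,q^m(w)),\qquad w\in L,$$

and its transitions are $q^T(w)\to q^T(w\sigma)$ for $w\sigma\in L$ with $\sigma\in\Sigma_{o,0}$. A *cycle* is a closed walk with at least one transition. A state $(q^0,\dots,q^m)$ is *$F$-uncertain* if $q^1,\dots,q^m$ all are.

We say that $\omega\in L$ *realizes* a component $(q,x,\ell)$ of $G_d^j$ if $q^j(\omega)=q$ and some prefix $\omega'$ of $\omega$ satisfies

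$$P_j(\omega')=P_j(\omega),\qquad\delta(q_0,\omega')=x. \tag{3}$$

In particular, $\omega$ realizes $c_j(\omega)$, with $\omega'=[\omega]_j$.

*Definition 2:* A *recurrent $F$-component* of a state $(q^0,\dots,q^m)$ is a choice, for each $j\in I$, of a recurrent component $(q^j,x_j,\ell_j)$ of $G_d^j$ bearing $F$.

1. It is *weakly uniform* if one faulty string $\omega$, called a *witness*, realizes all $m$ chosen components.
2. It is *uniform* if, moreover, the pairs $(x_j,\ell_j)$ coincide and some witness satisfies $\delta(q_0,\omega)=x_1$.

Item 2 is the uniform recurrent component bearing $F$ of [4, Definitions 8 and 9]. We consider two cycle conditions.

(*C*): $G_T$ has a cycle on which some state has a uniform recurrent $F$-component, and every such state of the cycle is $F$-uncertain.

(*C′*): $G_T$ has a cycle on which every state is $F$-uncertain and has a weakly uniform recurrent $F$-component.

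*Remark 2:* Condition (C) is that of [4, Theorem 1], with two conventions of its sufficiency proof made explicit. The cycle must actually contain such a component, and the witness must be faulty. Examples 1 and 3 show that both conventions are needed.

## IV. Necessary and Sufficient Condition of Codiagnosability for SDESs

### *A. Three Properties of Faulty Strings*

Call a faulty string $w$ *hidden from $J$* if $D_j(v)=0$ for every extension $v$ of $w$ and every $j\in J$. Define the *configuration* of $w\in L$ by

$$\kappa(w)=(z(w),q^0(w),c_1(w),\dots,c_m(w)).$$

It determines $L/w$, $q^T(w)$ and each $D_j(w)$. Together with $\sigma$, it determines $\kappa(w\sigma)$. Let $K$ be the number of configurations, which is finite, and let $p$ be the least positive transition probability of $G$.

*Proposition 1:* Let $s\in\Psi$ and $\emptyset\ne J\subseteq I$.

1. If $sr$ is hidden from $J$, then $\pi_J(s,n)\ge Pr(r\mid s)>0$ for all $n\ge|r|$.
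2. If no extension of $s$ is hidden from $J$, then $\pi_J(s,n)\le(1-p^K)^{\lfloor n/K\rfloor}$ for all $n\geq K$.

In particular, $L$ is not codiagnosable if and only if some string is hidden from $I$.

*Proof:* In the first case, every continuation that begins with $r$ is counted in $\pi_J(s,n)$.

In the second case, each extension $v$ of $s$ has a continuation $u$ after which some site of $J$ detects the failure. A shortest such $u$ repeats no configuration, so $|u|<K$ and $Pr(u\mid v)\ge p^K$. By (1), it follows that $\pi_J(s,n+K)\le(1-p^K)\,\pi_J(s,n)$ for all $n\ge0$, which gives the bound.

The last assertion follows because the bound does not depend on $s$, and every faulty string has a prefix in $\Psi$. $\Box$

The next proposition is a variant of [9, Property 4].

*Proposition 2:* Suppose that a faulty string $\omega$ realizes a recurrent component $(q,x,\ell)$ of $G_d^j$, and that $q$ is $F$-uncertain. Then $\omega$ is hidden from $\{j\}$.

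*Proof:* Let $t\in L/\omega$, and write $\omega t=\omega'r$ with $\omega'$ as in (3). A run of $G$ from $x$ begins with $r$ with positive probability. It almost surely brings the chain started at $(q,x,\ell)$ back infinitely often. So some run does both, and $q^j(\omega'ru)=q$ for some $u\in L/\omega t$. Now (2) gives $D_j(\omega tu)=0$, and (1) gives $D_j(\omega t)=0$. $\Box$

*Proposition 3:* Every faulty string has an extension $w$ with the following properties.

1. For each $t\in L/w$ there is $u\in L/wt$ with $q^T(wtu)=q^T(w)$.
2. For each extension $v$ of $w$ and each $j\in I$, the component $c_j(v)$ is recurrent and bears $F$.

*Proof:* Let $R(v)$ be the set of configurations of the extensions of $v$. Among the extensions of the given string, choose $y$ with $|R(y)|$ least. Each extension $v$ of $y$ has $R(v)\subseteq R(y)$, and hence $R(v)=R(y)$. Therefore

$$\kappa(v)\in R(vt)\quad\text{for every extension }v\text{ of }y\text{ and every }t\in L/v. \tag{4}$$

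By (A2), choose $w=yr\in L$ such that every site observes at least one event of $r$. Property 1 follows from (4).

Let $v$ extend $w$, and put $v'=[v]_j$. Then $v'$ extends $y$, so $c_j(v)=c_j(v')$ bears $F$. Since $v'$ ends in an event of $\Sigma_{o,j}$, every component reachable from $c_j(v')$ has the form $c_j(v't)$. By (4), each of these leads back to $c_j(v')$, which is therefore recurrent. $\Box$

### *B. The Necessary and Sufficient Condition*

The following assumption is used only for the necessity of (C). It holds in all the examples of [4].

(*A3*): From each state, some string containing an event observed by all sites is executable.

**Theorem 1:** Let $G$ satisfy (A1) and (A2), with any number $m\ge1$ of sites, and let codiagnosability be as in Definition 1.

1. $L$ is not codiagnosable if and only if (C′) holds.
2. If (C) holds, then $L$ is neither codiagnosable nor fixed-site codiagnosable.
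3. Under (A3), $L$ is not codiagnosable if and only if (C) holds.

*Proof: Sufficiency:* Either condition provides an $F$-uncertain state with a weakly uniform recurrent $F$-component. Its witness is hidden from every site by Proposition 2. By Proposition 1, $L$ is not codiagnosable, and so it is not fixed-site codiagnosable either.

*Necessity:* Suppose that $L$ is not codiagnosable. Proposition 1 gives a string hidden from $I$. Extend it to $w$ as in Proposition 3.

For every extension $v$ of $w$ and every $j\in I$, we have $D_j(v)=0$, while $c_j(v)$ is recurrent and bears $F$. Hence $q^T(v)$ is $F$-uncertain by (2), and $c_1(v),\dots,c_m(v)$ form a weakly uniform recurrent $F$-component with witness $v$.

Choose $t\in L/w$ ending in an observable event, and then $u$ with $q^T(wtu)=q^T(w)$. The states visited between $w$ and $wtu$ form a cycle as in (C′).

Under (A3), choose $t$ to end in an event observed by all sites. Then $[wt]_j=wt$ for all $j$, so the component with witness $wt$ is uniform. The same cycle then satisfies (C). $\Box$

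The three propositions also settle the printed definition. What changes is that the sites may have different witnesses, provided that these extend the same string of $\Psi$.

**Theorem 2:** Let $G$ satisfy (A1) and (A2). Then $L$ is not fixed-site codiagnosable if and only if some $s\in\Psi$ has, for each $j\in I$, an extension $\omega_j$ such that $q^j(\omega_j)$ is $F$-uncertain and $c_j(\omega_j)$ is recurrent and bears $F$.

*Proof:* By Proposition 1, fixed-site codiagnosability fails exactly when some $s\in\Psi$ has, for each $j$, an extension hidden from $\{j\}$. A string $\omega_j$ as in the statement is such an extension, by Proposition 2. Conversely, by Proposition 3 and (2), a string hidden from $\{j\}$ extends to such an $\omega_j$. $\Box$

*Remark 3:* For $m=1$, every component bearing $F$ equals $c_1(\omega)$ for some faulty $\omega$. Theorem 2 then reduces to the centralized criterion [9, Theorem 3].

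### *C. Examples Showing That the Corrections Are Needed*

We write $x\xrightarrow{\sigma,\,\alpha}x'$ for $\eta(x,\sigma,x')=\alpha$. In each example the initial state is $0$, and $\sigma_f$ is the only failure event.

*Example 1 (the choice of site).* Let $\Sigma_{o,1}=\{a,b\}$ and $\Sigma_{o,2}=\{a,c\}$. Two automata $G$ and $\widetilde G$ share the transitions

$$0\xrightarrow{\sigma_{uo},\,0.2}4,\qquad 2\xrightarrow{a,\,0.7}2,\qquad 2\xrightarrow{c,\,0.3}3,\qquad 5\xrightarrow{a,\,0.8}5,\qquad 5\xrightarrow{b,\,0.2}6,$$

and have $a$-loops of probability one at $3$, $4$ and $6$. Their remaining transitions are

$$G:\qquad 0\xrightarrow{d,\,0.5}1,\qquad 1\xrightarrow{\sigma_f,\,1}2,\qquad 0\xrightarrow{\sigma_f,\,0.3}5;$$

$$\widetilde G:\qquad 0\xrightarrow{\sigma_f,\,0.8}1,\qquad 1\xrightarrow{d,\,5/8}2,\qquad 1\xrightarrow{\sigma_{uo},\,3/8}5.$$

The automaton $G$ is Example 1 of [4]. Both automata satisfy (A1)–(A3), and neither has a cycle unobservable to a site.

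Replace the prefixes $d\sigma_f$ and $\sigma_f$ of strings of $G$ by $\sigma_fd$ and $\sigma_f\sigma_{uo}$, respectively. This gives a bijection between the strings of the two automata that do not end in state $1$. It preserves end states, labels, probabilities and projections. State $1$ occurs in no diagnoser state. Hence the two automata have the same stochastic diagnosers, the same codiagnoser and the same uniform components.

The automaton $G$ is fixed-site codiagnosable, since $\pi_{\{2\}}(d\sigma_f,n)=0.7^n$ and $\pi_{\{1\}}(\sigma_f,n)=0.8^n$.

In $\widetilde G$, comparison with the non-faulty strings $\sigma_{uo}a^k$ shows that $\sigma_fd$ is hidden from site 1 and $\sigma_f\sigma_{uo}$ is hidden from site 2. Thus $\min_j\pi_{\{j\}}(\sigma_f,n)\ge3/8$ for all $n\ge1$, and $\widetilde G$ is not fixed-site codiagnosable. So Theorem 1 of [4] is false for the printed definition, however its cycle condition is read. Both automata are codiagnosable in the sense of Definition 1.

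This example also explains the first convention in Remark 2. After the observation $a$, the codiagnoser has an $a$-loop. There the only recurrent pair bearing $F$ is $(3,F)$ at site 1 and $(6,F)$ at site 2. The loop has no uniform recurrent $F$-component, so it would satisfy the printed condition vacuously. It is discarded in [4, Example 3] as well.

*Example 2 (uniformity).* Let $\Sigma_{o,1}=\{b\}$, $\Sigma_{o,2}=\{c\}$ and

$$0\xrightarrow{\sigma_f,\,1/2}1,\qquad 0\xrightarrow{\sigma_{uo},\,1/2}1,\qquad 1\xrightarrow{b,\,1}2,\qquad 2\xrightarrow{c,\,1}1.$$

No cycle is unobservable to either site. The failure is never detected, so both notions of codiagnosability fail. The only pair bearing $F$ is $(2,F)$ at site 1 and $(1,F)$ at site 2, so (C) fails too. Thus (A3) cannot be omitted from part 3 of Theorem 1.

If instead $\Sigma_{o,2}=\emptyset$, there is still no globally unobservable cycle, but no state of $G_T$ is $F$-uncertain. Thus the global assumption of [4] cannot replace (A2).

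*Example 3 (the witness).* Let $\Sigma_{o,1}=\{a,b\}$, $\Sigma_{o,2}=\{a,c\}$ and

$$0\xrightarrow{\sigma_{uo},\,1/2}2,\qquad 0\xrightarrow{\sigma_f,\,1/2}1,\qquad 1\xrightarrow{b,\,1/2}2,\qquad 1\xrightarrow{c,\,1/2}2,\qquad 2\xrightarrow{a,\,1}2.$$

Some site detects the failure after one event, so $L$ is codiagnosable. After $\omega=\sigma_{uo}a$, both local diagnosers are in the $F$-uncertain state $\{(2,N),(2,F)\}$, where $(2,F)$ is recurrent. If the non-faulty string $\omega$ were allowed as a witness, the $a$-loop at $q^T(\omega)$ would satisfy (C).

## V. Concluding Remarks

Under (A1) and (A2), non-codiagnosability and the corrected cycle condition (C′) both express the existence of a faulty string hidden from all sites. Under (A3), so does the original condition (C). The definition printed in [4] requires the different criterion of Theorem 2.

The proof also gives a bound on the diagnosis delay, a question raised at the end of [4]. If $L$ is codiagnosable and $0<\epsilon<1$, then Proposition 1 shows that $\pi_I(s,n)<\epsilon$ for all $s\in\Psi$ and all $n\ge K\lceil p^{-K}\ln(1/\epsilon)\rceil$. Since $K$ may be exponential in the size of $G$, sharper bounds would be of interest.
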